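\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\tC}{\tilde{\mathcal{C}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}

\title{Soft Covering under Codebook Reuse:\\
Exact False-Alarm Exponents with a Noisy Codebook}
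\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Neyman--Pearson test of soft covering when one i.i.d.\ random
codebook of rate $R$ is used in $e^{nS}$ blocks of a discrete memoryless
channel, and the detector holds only a noisy copy of the codebook. The copy
may range from perfect to useless. For $S<R$, we find a single-letter
function $F(S,R)$ that governs the problem. If $F<0$, no test is
asymptotically better than guessing. If $F>0$, the least false-alarm
probability at any fixed missed-detection level is $\exp\{-e^{nF+o(n)}\}$.
If $R$ is below the mutual information, the remaining range $S\ge R$ is also
solved, with $F=S$. The results hold for the average code and for the
typical code, and they give the exponent of the number of blocks needed for
detection at every rate. Finally, for a detector with no copy, we give
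single-letter conditions under which one test attains the same exponent
against every codebook, so that random codebooks are the hardest to detect.
\end{abstract}

\section{Introduction}
\label{sec:intro}

By the soft covering lemma \cite{Wyner75,HanVerdu93}, a random codebook whose
rate $R$ exceeds $I(X;Y)$ produces a channel output that passes for i.i.d.\
noise. This is the basis of stealth communication \cite{HouKramer}, where an
observer should be unable to tell whether a code is in use.

The accuracy of the approximation is well understood. Hayashi
\cite{Hayashi06} bounded its exponent under the Kullback--Leibler (KL)
divergence. Exact random-coding exponents were found by Parizi, Telatar and
Merhav \cite{PTM17} for the KL divergence, by Yu and Tan \cite{YuTan19} for
R\'enyi divergences, and by Yagli and Cuff \cite{YagliCuff19} for total
variation. He, Pradhan and Winter \cite{HPW} studied optimal codes.

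Merhav \cite{MerhavA} examined the observer's test itself and derived its
false-alarm (FA) and missed-detection (MD) exponents for the average code. In
\cite{MerhavB}, which is our starting point, he considered typical codes and
detectors that assume the wrong channel. Chen and Cao \cite{ChenCao} treated
a related test for small perturbations of the channel. In these three works
the detector sees one block and knows the codebook exactly.

An actual observer is often in the opposite position. The codebook is drawn
once and used many times, so there are many blocks to examine, but the
observer's knowledge of the codebook is poor. How long does such a code stay
hidden, and how reliably is it detected afterwards? Two simple arguments give
partial answers for $e^{nS}$ blocks. Revealing the codebook shows that the
code is hidden when $S$ is below the exponent of \cite{PTM17}, which vanishes
for $R\le I(X;Y)$. If the codebook is entirely secret, it is also hidden for
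$S<R/2$, because then no codeword is likely to be repeated.

In this work the detector receives each codeword through a second memoryless
channel, as in the noisy-codebook model of \cite{MerhavNoisy}. We show that
for finite alphabets, i.i.d.\ codebooks and $S<R$, both questions are answered
by
\[
F(S,R)=\max_{k,a}\bigl\{kS-(k-1)R-E_{k,a}(R)\bigr\}.
\]
The term $(k,a)$ measures the evidence carried by groups of $k$ blocks that
share a codeword, taken with ($a=1$) or without ($a=0$) the noisy copy of that
codeword. The function $E_{k,a}$ is a single-letter exponent defined in
\eqref{eq:E}. The code is undetectable when $F<0$. When $F>0$, the optimal FA
probability at a fixed MD level decays doubly exponentially, with exponent
exactly $F$. For $R<I(X;Y)$ we also determine this exponent for all $S\ge R$.
The maximization over $k$ cannot be restricted to any fixed range. For a
secret codebook we further show, under conditions that cover a range of rates
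for symmetric channels, that no code is harder to detect than a random one.

Some related problems have been studied in statistics. Counting exact
coincidences is a standard test of uniformity \cite{Paninski08}. Romanov,
Bendory and Ordentlich \cite{RBO22} considered learning a random codebook from
unlabeled outputs. Hidden correlated pairs appear in database correlation
testing \cite{KNazer,EH23}, where converses rest on the second moment of the
likelihood ratio, and in planted matchings, where Wee and Mao \cite{WeeMao}
use a cluster expansion. Here we must handle groups of arbitrary size, in a
regime where the divergence between the hypotheses is exponentially large. We
bound this divergence from above by an interpolation in which added noise
offsets added dependence. The idea of controlling entropy by its dissipation
along a flow is borrowed from the theory of functional inequalities; see,
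e.g., \cite{LNP15}. The matching lower bound uses a symmetrization by random
signs.

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:main} states the
main theorem and derives it from three lemmas, which are proved in
Section~\ref{sec:lemmas}. Section~\ref{sec:phase} discusses the phase
structure, Section~\ref{sec:arbitrary} treats arbitrary codebooks, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Setup, Notation Conventions and Objectives}
\label{sec:setup}

Let $\calX$, $\calY$ and $\calZ$ be finite. Fix an input distribution $P_X$, a
channel $W:\calX\to\calY$, and a \emph{leakage channel} $V:\calX\to\calZ$. We
assume that $I(X;Y)>0$ and that the output marginals $P_Y$ and $P_Z$ have full
support. For $R,S>0$, let $M=\lceil e^{nR}\rceil$ and $K=\lceil e^{nS}\rceil$.

The codewords of $\calC=(x^n(1),\ldots,x^n(M))$ are drawn independently from
$P_X^{\otimes n}$. The noisy codebook $\tC=(z^n(1),\ldots,z^n(M))$ is obtained
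by passing them independently through $V^n$. We call its members \emph{leaked
words}. The case $Z=X$ is that of a known codebook. When $Z$ is constant, we
say that the codebook is \emph{secret}. The detector knows $P_X$, $W$, $V$
and $\tC$. It observes $K$ \emph{blocks} in $\calY^n$, which are i.i.d.\ given
$(\calC,\tC)$, with distribution
\[
\calH_0:\ P_Y^{\otimes n},\qquad\qquad
\calH_1:\ \frac1M\sum_{m=1}^MW^n(\cdot|x^n(m)).
\]
Tests may be randomized. We write $\alpha_n(\tC)$ and $\beta_n(\calC,\tC)$ for
the conditional FA and MD probabilities of a test, and $\alpha_n$ and
$\beta_n$ for their expectations. For $\epsilon\in(0,1)$, let
$\alpha_n^*(\epsilon)$ be the least $\alpha_n$ among tests with
$\beta_n\le\epsilon$.

\begin{remark}
The codebooks of \cite{MerhavA,MerhavB} have fixed composition, which is not
suitable for reuse. If $\E\{u(Y)|X\}$ is not constant, fixing the composition
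reduces the variance of $\sum_iu(Y_i)$ by a constant factor. Any number of
blocks that tends to infinity reveals this.
\end{remark}

Let $X\sim P_X$. Given $X$, let $Z\sim V(\cdot|X)$ and
$Y_1,Y_2,\ldots\sim W(\cdot|X)$ be independent. For $k\ge1$ and
$a\in\{0,1\}$, define
\[
L_{k,0}\dfn\frac{P_{Y^k}(Y^k)}{\prod_{i=1}^kP_Y(Y_i)},\qquad
L_{k,1}\dfn\frac{P_{ZY^k}(Z,Y^k)}{P_Z(Z)\prod_{i=1}^kP_Y(Y_i)},\qquad
\psi_{k,a}(s)\dfn\log\E\{L_{k,a}^s\},
\]
and
\begin{align}
E_{k,a}(R)&\dfn\max_{0\le s\le1}\bigl\{s(k+a-1)R-\psi_{k,a}(s)\bigr\},
\label{eq:E}\\
F_{k,a}(S,R)&\dfn kS-(k-1)R-E_{k,a}(R).
\end{align}
Since $\psi_{k,a}$ is convex and $\psi_{k,a}(0)=0$, we have $E_{k,a}(R)\ge0$,
with equality iff $(k+a-1)R\le\psi'_{k,a}(0)$. Finally, let
\begin{equation}
F(S,R)\dfn
\begin{cases}
\displaystyle\max_{k+a\ge2}F_{k,a}(S,R),&S<R,\\[2mm]
S,&S\ge R\ \text{ and }\ R<I(X;Y).
\end{cases}
\label{eq:F}
\end{equation}
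The maximum is attained because $F_{k,a}(S,R)\le R-k(R-S)$.

Logarithms are natural, $[t]_+=\max\{t,0\}$, and $a_n\doteq b_n$ means that
$\frac1n\log(a_n/b_n)\to0$. The letter $C$ stands for positive constants that
do not depend on $n$ and may change from line to line.

Our first objective is to show that $F$ is the exponent of
$\log(1/\alpha_n^*(\epsilon))$. The second is to compare random codebooks
with arbitrary ones.

\section{The FA Exponent}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Assume that $S<R$ or $R<I(X;Y)$, and let $F=F(S,R)$.
\begin{enumerate}[label=(\roman*)]
\item If $F<0$, then $\alpha_n+\beta_n\to1$ exponentially fast, uniformly over
all tests.
\item If $F>0$, then for every $\gamma>0$ there are tests for which
$\alpha_n\le\exp\{-e^{n(F-\gamma)}\}$ for all large $n$ and $\beta_n\to0$
exponentially fast. Conversely, $\alpha_n\le\exp\{-e^{n(F+\gamma)}\}$ implies
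that $\beta_n\to1$ exponentially fast. In particular, for every
$\epsilon\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log\log\frac1{\alpha_n^*(\epsilon)}=F(S,R).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{A Poisson model}

Let $S<R$. The proof uses a model with parameters $(N,\lambda,\delta)$, where
$N\doteq e^{nR}$, $N\lambda\doteq e^{nS}$ and $0<\delta\le1$. Thus $\lambda$
is exponentially small. The number of codewords is Poisson with mean $N$,
written $\Poi(N)$. Each codeword independently produces a \emph{cluster},
which consists of $\Poi(\lambda)$ blocks and, with probability $\delta$, one
leaked word. Only the union of the clusters is observed.

The elements of the disjoint union $\Omega=\calY^n\sqcup\calZ^n$ are called
\emph{points}. We identify a multiset of points with its vector of counts,
and write $|B|$ for the size of a multiset $B$. For nonempty $B$, the numbers
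of clusters equal to $B$ are independent Poisson variables, with means
$\nu(B)\dfn N\Pr\{\text{cluster}=B\}$. We call $\nu$ the \emph{cluster
intensity}. The observation $\eta$ is the sum of the clusters. Its law is
denoted by $\sP$, and its mean is
\[
\mu(y)=N\lambda P_Y^{\otimes n}(y)\quad(y\in\calY^n),\qquad
\mu(z)=N\delta P_Z^{\otimes n}(z)\quad(z\in\calZ^n).
\]
Under the null law $\sQ$, the counts $\eta(\omega)$ are independent
$\Poi(\mu(\omega))$ variables. In this model, expectations are under $\sP$
unless indicated otherwise.

For $\bw=(\omega_1,\ldots,\omega_j)\in\Omega^j$, let $(B)_{\bw}$ be the number
of ordered lists of $j$ distinct members of $B$ whose values are $\bw$. Put
\[
\mu(\bw)\dfn\prod_i\mu(\omega_i),\qquad
\kappa(\bw)\dfn\sum_B\nu(B)(B)_{\bw},\qquad
w(\bw)\dfn\frac{\kappa(\bw)}{\mu(\bw)}.
\]
If $\bw$ consists of $k\ge1$ blocks and $a\le1$ leaked words, then
$\kappa(\bw)$ is $N\lambda^k\delta^a$ times their joint probability as outputs
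of one random codeword. Hence $w(\bw)=N^{1-j}L_{k,a}^{\otimes n}(\bw)$. Also,
$w=1$ on single points and $w=0$ on tuples with two leaked words. It follows
that
\begin{equation}
\sum_{\omega'\in\Omega}\mu(\omega')w(\bw,\omega')\le(\lambda+\delta)w(\bw).
\label{eq:marg}
\end{equation}

Fix an integer $\ell\ge2$ with $R-\ell(R-S)<F$, and define
\[
\Gamma_j\dfn\sum_{\bw\in\Omega^j}\mu(\bw)\min\{w(\bw),w(\bw)^2\},\qquad
\Gamma\dfn\sum_{j=2}^\ell\Gamma_j .
\]
Tuples of the kind $(k,a)$, where $k+a=j$, contribute
$j^aN\lambda^k\delta^a\,\E\min\{1,N^{1-j}L_{k,a}^{\otimes n}\}$ to $\Gamma_j$.
By the method of types, this expectation decays with exponent
\[
\min_T\bigl\{D(T\|P)+[(j-1)R-\E_T\log L_{k,a}]_+\bigr\},
\]
where $P$ is $P_{Y^k}$ or $P_{ZY^k}$. Writing $[t]_+=\max_{0\le s\le1}st$ and
applying the minimax theorem shows that this equals $E_{k,a}(R)$. By the
choice of $\ell$, the maximum in \eqref{eq:F} is attained with $k+a\le\ell$.
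Therefore,
\begin{equation}
\delta e^{nF-o(n)}\le\Gamma\le e^{nF+o(n)},\qquad
N\lambda^\ell\le e^{nF}\quad\text{for large }n.
\label{eq:Gamma}
\end{equation}

When $\sP$ is positive everywhere, as it is for $\delta<1$, define
\[
\Lambda\dfn\frac{\sP}{\sQ},\qquad f\dfn\log\Lambda,\qquad
c_\omega(\eta)\dfn\frac{\Lambda(\eta+\omega)}{\Lambda(\eta)},\qquad
\Phi\dfn\sum_{\omega\in\Omega}\mu(\omega)\,\E\{\Psi(c_\omega)\},
\]
where $\Psi(c)=c\log c-c+1$. The following lemmas hold for all large $n$.

\begin{lemma}
\label{lem:upper}
If $\delta=1$, then $D(\sP\|\sQ)\le Cn(\Gamma+N\lambda^\ell)$.
\end{lemma}

\begin{lemma}
\label{lem:lower}
If $\delta\doteq e^{-n\gamma'}$ for some $\gamma'>0$, then $\Phi\ge\Gamma/C$.
\end{lemma}

\begin{lemma}
\label{lem:var}
If $\delta\doteq e^{-n\gamma'}$ for some $\gamma'>0$, then
$\Var\{f\}\le Cn\Phi+1$. Moreover, let $D_t$ and $\Phi_t$ be the values of
$D(\sP\|\sQ)$ and $\Phi$ for the parameters $(N,t\lambda,t\delta)$, where
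$0<t\le1$. Then $t\,dD_t/dt=\Phi_t$.
\end{lemma}

The constants in Lemmas~\ref{lem:lower} and~\ref{lem:var} are uniform over
the parameters $(N,t\lambda,t\delta)$ with $\frac14\le t\le1$. We also use the
fact that the total variation distance between $\Bin(M,p)$ and $\Poi(Mp)$ is
at most $p$ \cite{BarbourHall}.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Converse for $S<R$.} Take $N=M-n\sqrt M$, $\lambda=2K/M$ and
$\delta=1$. A test for the original problem induces a test on $\eta$ as
follows. If $\eta$ has more than $M$ leaked words or fewer than $K$ blocks,
accept $\calH_0$. This event has exponentially small probability under both
$\sP$ and $\sQ$. Otherwise, add independent $P_Z^{\otimes n}$ words until
there are $M$ leaked words, order them at random, select $K$ blocks at random,
and apply the given test.

Under $\sQ$, the induced test accepts $\calH_1$ with probability at most
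$\alpha_n$, and exponentially close to $\alpha_n$. Under $\sP$, the clusters
that contain a block are i.i.d., and their number is $\Poi(Np)$, where
$p=1-e^{-\lambda}$. All other leaked words are independent
$P_Z^{\otimes n}$ words. The original model under $\calH_1$, run for
$\Poi(2K)$ blocks, has the same description with $\Bin(M,p)$ in place of
$\Poi(Np)$. Since
\[
D(\Poi(Mp)\|\Poi(Np))\le\frac{(M-N)^2p}{N}\le2n^2\lambda,
\]
these two counts are within $\lambda+n\sqrt\lambda$ in total variation. Hence
the probability $\pi_n$ that the induced test accepts $\calH_1$ under $\sP$ is
exponentially close to $1-\beta_n$.

By Lemma~\ref{lem:upper} and \eqref{eq:Gamma},
$D(\sP\|\sQ)\le e^{nF+o(n)}$. If $F<0$, Pinsker's inequality gives (i). If
$F>0$, the data processing inequality gives
$\pi_n\log(1/\alpha_n)\le D(\sP\|\sQ)+\log2$, which proves the converse in
(ii).

\smallskip
\emph{Direct part for $S<R$.} We may assume that $\gamma<F/2$. Take $N=M$,
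$\lambda=K/(2M)$ and $\delta=e^{-n\gamma/2}$. By
Lemmas~\ref{lem:lower} and~\ref{lem:var},
\[
D_{1/2}\ge\int_{1/4}^{1/2}\frac{\Phi_t}{t}\,dt\ge e^{n(F-\gamma/2)-o(n)}.
\]
Deleting leaked words at random cannot increase the divergence, so
Lemma~\ref{lem:upper} gives $D_1\le e^{nF+o(n)}$. By the mean value theorem,
some $t\in(\frac12,1)$ satisfies $\Phi_t\le2D_1$. In the model with this $t$,
Markov's and Chebyshev's inequalities give
\begin{equation}
\sQ\{f\ge D_t/2\}\le e^{-D_t/2},\qquad
\sP\{f<D_t/2\}\le\frac{4\Var\{f\}}{D_t^2}\le e^{-n(F-\gamma)+o(n)}.
\label{eq:test}
\end{equation}

In the original problem, the detector draws $K'\sim\Poi(tK/2)$ and accepts
$\calH_0$ if $K'>K$. Otherwise, it forms $\eta$ from the first $K'$ blocks and
from the leaked words, each of which it keeps with probability $t\delta$. It
accepts $\calH_1$ iff $f(\eta)\ge D_t/2$.

Under $\calH_1$, apart from the exponentially rare event $K'>K$, the vector
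$\eta$ is a sum of $M$ i.i.d.\ clusters. Each is nonempty with probability at
most $\lambda+\delta$. The law of this sum is thus within $\lambda+\delta$ of
$\sP$, and $\beta_n$ is exponentially small. Under $\calH_0$, the only
difference from $\sQ$ is that the number of leaked words is $\Bin(M,t\delta)$.
This is the law of a $\Poi(Mt\delta)$ variable, conditioned on its sum with an
independent $\Poi(M(1-t\delta))$ variable being $M$. The conditioning event
has probability at least $1/(e\sqrt M)$. Hence
$\alpha_n\le e\sqrt M\,e^{-D_t/2}$, which suffices.

\smallskip
\emph{The case $S\ge R$ and $R<I(X;Y)$.} The likelihood ratio of the original
problem is at most $e^{CnK}$. Thus $1-\beta_n\le\alpha_ne^{CnK}$, which proves
the converse.

For the direct part, ignore $\tC$ and assume that $\gamma<R$. Since
\[
\psi_{k,0}'(0)=kI(X;Y)-I(X;Y^k)\ge kI(X;Y)-H(X),
\]
we have $E_{k,0}(R)=0$ for some $k\ge2$. Choose $S'<R$ such that
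$F_{k,0}(S',R)=R-k(R-S')\ge R-\gamma/3$. Divide the blocks into
$r\doteq e^{n(S-S')}$ batches of size $\lceil e^{nS'}\rceil$. By the part
already proved, applied to a secret codebook, each batch admits a test with
FA probability $\alpha'\le\exp\{-e^{n(R-2\gamma/3)}\}$ and exponentially small
MD probability $\beta'$. Decide by majority. The batches are independent
under $\calH_0$, so $\alpha_n\le2^r(\alpha')^{r/2}\le\exp\{-e^{n(S-\gamma)}\}$
for large $n$. By Markov's inequality, $\beta_n\le2\beta'$. \qed

\medskip
As in \cite{MerhavB}, one may ask whether the average code represents the
typical one. The next corollary shows that it does.

\begin{corollary}
\label{cor:typical}
Under the assumptions of Theorem~\ref{thm:main}, the following hold almost
surely over the sequence of pairs $(\calC,\tC)$.
\begin{enumerate}[label=(\roman*)]
\item If $F<0$, any given sequence of tests has
$\alpha_n(\tC)+\beta_n(\calC,\tC)\to1$.
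\item If $F>0$ and $\gamma>0$, suitable tests have $\beta_n(\calC,\tC)\to0$
and eventually $\alpha_n(\tC)\le\exp\{-e^{n(F-\gamma)}\}$. Any given sequence
of tests has $\beta_n(\calC,\tC)\to1$ along those $n$ for which
$\alpha_n(\tC)\le\exp\{-e^{n(F+\gamma)}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (ii) follows from Theorem~\ref{thm:main}, Markov's inequality and the
Borel--Cantelli lemma. For its second assertion, first modify the test so that
it accepts $\calH_0$ whenever $\alpha_n(\tC)$ exceeds the stated bound.

For (i), note that $\tC$ has the same law under both hypotheses. Hence
$\E|\alpha_n(\tC)+\E\{\beta_n(\calC,\tC)|\tC\}-1|$ is at most the total
variation distance between the hypotheses, which is exponentially small. It
remains to bound the variance of $\beta_n(\calC,\tC)$ given $\tC$. Given
$\tC$, the codewords are independent. Let $g$ be the MD probability given the
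codebook and the $K$ transmitted indices. For fixed indices, let
$g=\sum_Ag_A$ be its orthogonal decomposition \cite{Hoeffding48} over sets $A$
of codewords. A component with $A\ne\emptyset$ vanishes unless all of $A$ is
transmitted, which has probability at most $K/M$. Averaging over the indices
and applying the Cauchy--Schwarz inequality to each component gives
$\Var\{\beta_n(\calC,\tC)|\tC\}\le K/M$. Since $F<0$ implies $S<R$, the
Borel--Cantelli lemma applies again.
\end{proof}

\section{Proofs of the Lemmas}
\label{sec:lemmas}

We first collect facts that hold for any cluster intensity $\nu$ that is
positive on single points, with $\sQ$ the product Poisson law of the same mean
$\mu$. The definition of $c_\omega$ and the Mecke formula
\cite[Theorem~4.1]{LastPenrose} give
\begin{align}
\sum_\omega\mu(\omega)\E\{c_\omega(\eta)g(\eta,\omega)\}
&=\E\sum_\omega\eta(\omega)g(\eta-\omega,\omega)\nonumber\\
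&=\sum_B\nu(B)\sum_\omega B(\omega)\,\E\{g(\eta+B-\omega,\omega)\}.
\label{eq:mecke}
\end{align}
Taking $g$ to be an indicator yields
\begin{equation}
\mu(\omega)c_\omega(\eta)\sP(\eta)=(\eta(\omega)+1)\sP(\eta+\omega)
=\sum_BB(\omega)\nu(B)\sP(\eta+\omega-B).
\label{eq:rec}
\end{equation}
In particular, $c_\omega\ge\nu(\omega)/\mu(\omega)$. The Poincar\'e inequality
\cite[Theorem~18.7]{LastPenrose} states that
\begin{equation}
\Var\{h(\eta)\}\le\sum_B\nu(B)\,\E\{[h(\eta+B)-h(\eta)]^2\}.
\label{eq:poincare}
\end{equation}
Let $\nabla_\omega h(\eta)=h(\eta+\omega)-h(\eta)$ and
$\nabla_{\bw}=\nabla_{\omega_1}\cdots\nabla_{\omega_j}$. For independent
Poisson counts with means $\sigma(\omega)$, the Fock space identity
\cite[Theorem~18.6]{LastPenrose} reads
$\E h^2=\sum_{j\ge0}\frac1{j!}\sum_{\bw\in\Omega^j}\sigma(\bw)
(\E\nabla_{\bw}h)^2$, where $\sigma(\bw)=\prod_i\sigma(\omega_i)$. If
$0\le\sigma(\omega)\le\nu(\omega)$ for every point, then $\eta$ is the sum of
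such a vector and an independent remainder. Conditioning on the remainder and
using Jensen's inequality, we obtain
\begin{equation}
\sum_{\bw\in\Omega^j}\sigma(\bw)\,(\E\nabla_{\bw}h)^2\le j!\,\E h^2.
\label{eq:bessel}
\end{equation}
In the families differentiated below, $\log\sP(\eta)$, $\log\sQ(\eta)$ and
their derivatives are bounded by polynomials in $|\eta|$, locally uniformly in
the interior of the parameter range. As $|\eta|$ has exponential moments,
termwise differentiation is justified.

\subsection{Proof of Lemma~\ref{lem:upper}}

Since $\delta=1$, we have $\sum_z\mu(z)w(z,y)=1$ for every block $y$. Call $y$
\emph{bad} if the terms with $w(z,y)>1$ contribute more than $\frac12$ to this
sum. Then $\sum_{y\text{ bad}}\mu(y)\le2\Gamma_2$. Call a cluster \emph{good}
if it has at most $\ell$ points, no bad block, and no subtuple with $w>1$. The
other clusters are bad. Those of size at most $\ell$ have total intensity at
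most $3\Gamma$, and larger ones have at least $\ell$ blocks. Hence
\begin{equation}
\sum_{B\text{ bad}}|B|^3\nu(B)\le C(\Gamma+N\lambda^\ell).
\label{eq:bad}
\end{equation}

For a cluster intensity $\nu'$, let $\Delta(\nu')$ be the divergence of the
resulting law from the product Poisson law of the same mean. By data
processing, $\Delta$ is subadditive. Suppose that $\nu'$ is a mass $x$ on a
single $B$. The two laws are then images of $|B|$ identical copies and of
$|B|$ independent copies of a $\Poi(x)$ variable. Therefore
\[
\Delta(\nu')\le(|B|-1)H(\Poi(x))\le|B|\,x\,[1+\log(1+1/x)],
\]
where the entropy was bounded by that of a geometric law. Whenever
$\nu(B)>0$, we have $\log(1/\nu(B))\le Cn|B|^2$. By \eqref{eq:bad}, the bad
clusters thus contribute at most $Cn(\Gamma+N\lambda^\ell)$.

It remains to prove that $\Delta(\nu_{\rm g})\le C\Gamma$, where $\nu_{\rm g}$
is the restriction of $\nu$ to good clusters. Remove the bad blocks from
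$\Omega$. The function $\kappa_{\rm g}$ associated with $\nu_{\rm g}$ is at
most $\mu w$, and it vanishes where $w>1$. Hence
\begin{equation}
\sum_{j=2}^\ell\sum_{\bw\in\Omega^j}
\frac{\kappa_{\rm g}(\bw)^2}{\mu(\bw)}\le\Gamma.
\label{eq:kappa}
\end{equation}

Consider a smooth path $\nu_\theta$ of intensities on clusters of size at most
$\ell$. Denote the associated quantities by $\mu_\theta$, $\kappa_\theta$, $f$
and $c_\omega$, and let $\xi_\omega=\nabla_\omega f=\log c_\omega$. A dot
denotes the derivative in $\theta$. For a fixed function $h$,
\[
\frac{d}{d\theta}\E h=\sum_B\dot\nu_\theta(B)\E\{h(\eta+B)-h(\eta)\}
=\sum_{j=1}^\ell\frac1{j!}\sum_{\bw\in\Omega^j}
\dot\kappa_\theta(\bw)\,\E\nabla_{\bw}h,
\]
where $\kappa_\theta=\mu_\theta$ on single points. Also,
$\E\dot f=-\sum_\eta\Lambda(\eta)\dot\sQ(\eta)
=-\sum_\omega\dot\mu_\theta(\omega)\E\{c_\omega-1\}$. Adding the two gives the
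identity on which the proof rests:
\begin{equation}
\frac{d}{d\theta}\Delta(\nu_\theta)
=-\sum_\omega\dot\mu_\theta(\omega)\,\E\{e^{\xi_\omega}-1-\xi_\omega\}
+\sum_{j=2}^\ell\frac1{j!}\sum_{\bw\in\Omega^j}\dot\kappa_\theta(\bw)\,
\E\{\nabla_{\omega_2}\cdots\nabla_{\omega_j}\xi_{\omega_1}\}.
\label{eq:flow}
\end{equation}
We choose the path so that the first sum absorbs the second, up to $C\Gamma$.
This requires single-point clusters, in order to apply \eqref{eq:bessel}.
Since $\nu_{\rm g}$ has no clusters that consist of a block alone, we proceed
in two stages.

Define $\nu^*$ from $\nu_{\rm g}$ by replacing every two-point cluster
$\{z,y\}$ by $\{y\}$, and halving the intensity of every cluster $\{z\}$. By
the definition of a bad block,
$\nu^*(\omega)\ge\frac12e^{-\lambda}\mu(\omega)\ge\frac13\mu(\omega)$ for
every remaining point $\omega$.

\emph{Stage 1.} Let $\sigma=\mu/6$, regarded as an intensity on single points,
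and let $\nu_\theta=(1-\theta)\sigma+\theta\nu^*$. Then $\Delta(\nu_0)=0$, and
\[
\dot\mu_\theta\ge\mu/6,\qquad\mu_\theta\le\mu,\qquad
\nu_\theta(\omega)\ge\mu(\omega)/6,\qquad
0\le\dot\kappa_\theta\le\kappa_{\rm g}\ \text{ for }j\ge2 .
\]
Thus $c_\omega\ge\frac16$, so that
$e^{\xi_\omega}-1-\xi_\omega\ge\xi_\omega^2/12$. Put
$\calI=\sum_\omega\mu(\omega)\E\xi_\omega^2$. Apply the Cauchy--Schwarz
inequality to the second sum in \eqref{eq:flow}, and use \eqref{eq:kappa} and
\eqref{eq:bessel} with $h=\xi_{\omega_1}$. This gives
\[
\frac{d}{d\theta}\Delta(\nu_\theta)\le-\frac{\calI}{72}+C\sqrt{\Gamma\calI}.
\]
The right side is at most a constant times $\Gamma$, whatever the value of
$\calI$. Hence $\Delta(\nu^*)\le C\Gamma$.

\emph{Stage 2.} We now move from $\nu^*$ to $\nu_{\rm g}$. For $0\le\theta<1$,
leave the clusters of size three or more unchanged, and let
\begin{gather*}
\nu_\theta(z)=\tfrac{1+\theta}2\,\nu_{\rm g}(z),\qquad
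\nu_\theta(y)=(1-\theta)^2\nu^*(y),\\
\nu_\theta(\{z,y\})=[1-(1-\theta)^2]\,\nu_{\rm g}(\{z,y\}).
\end{gather*}
Here $\dot\mu_\theta(y)=0$, $\dot\mu_\theta(z)\ge\mu(z)/3$ and
$c_z\ge\frac13$. The second sum in \eqref{eq:flow} equals
\[
2(1-\theta)\sum_{z,y}\nu_{\rm g}(\{z,y\})\,\E\nabla_y\xi_z .
\]
By \eqref{eq:bessel},
$\sum_y\mu(y)(\E\nabla_y\xi_z)^2\le3(1-\theta)^{-2}\E\xi_z^2$. The factors
$1-\theta$ therefore cancel. With $\calI=\sum_z\mu(z)\E\xi_z^2$, we get
\[
\frac{d}{d\theta}\Delta(\nu_\theta)\le-\frac{\calI}{18}+2\sqrt{3\Gamma\calI}
\le54\,\Gamma .
\]
Letting $\theta\to1$ and using the lower semicontinuity of the divergence, we
conclude that $\Delta(\nu_{\rm g})\le C\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $j\in\{2,\ldots,\ell\}$ maximize $\Gamma_j$. For $\bw\in\Omega^j$, put
$\phi(\bw)=\min\{1,w(\bw)\}$ if all proper subtuples of $\bw$ have $w\le1$, and
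put $\phi(\bw)=0$ otherwise. By \eqref{eq:marg},
\begin{equation}
G\dfn\sum_{\bw\in\Omega^j}\mu(\bw)w(\bw)\phi(\bw)
\ge\Gamma_j-\sum_{i=2}^{j-1}\binom ji(\lambda+\delta)^{j-i}\Gamma_i
\ge\frac{\Gamma_j}2\ge\frac{\Gamma}{2\ell}.
\label{eq:G}
\end{equation}

We embed $\eta$ in a larger configuration whose points carry signs. For every
$B$, and each of the $2^{|B|}$ assignments of signs to its members, take an
independent $\Poi(\nu(B))$ number of such signed clusters. The all-plus
clusters form $\eta$, and the others are independent of $\eta$. Let
$\tilde\eta$ be the union of all of them. Given the unsigned clusters, the
signs of all members of $\tilde\eta$ are independent and fair.

Without its signs, $\tilde\eta$ has cluster intensity $2^{|B|}\nu(B)$. For an
$i$-tuple $\bw$,
\[
\tilde\kappa(\bw)\dfn\sum_B2^{|B|}\nu(B)(B)_{\bw}
\le2^ie^\lambda(1+\delta)\kappa(\bw).
\]
By the multivariate Mecke formula \cite[Theorem~4.4]{LastPenrose},
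$\E(\tilde\eta)_{\bw}$ is a sum over the partitions of $\bw$ into subtuples,
each term being the product of $\tilde\kappa$ over the parts. Hence, for
$i\le\ell$,
\begin{equation}
\E(\tilde\eta)_{\bw}\le C\mu(\bw)\quad
\text{if $\bw$ and all its subtuples have $w\le1$.}
\label{eq:moment}
\end{equation}

For a signed configuration $\zeta$ and a point $\omega$, define
\[
U(\zeta,\omega)=\sum_A\phi(A,\omega),\qquad
g(\zeta,\omega)=\rho\,\mathbf 1\{U(\zeta,\omega)\le1/\rho\}
\sum_A\varepsilon_A\,\phi(A,\omega).
\]
Here $A$ runs over the sets of $j-1$ members of $\zeta$, $\varepsilon_A$ is the
product of their signs, and $\rho>0$ is a small constant. Since $|g|\le1$,
\begin{equation}
\Psi(c)\ge cg-(e^g-1)\ge cg-g-g^2\qquad\text{for all }c>0.
\label{eq:fenchel}
\end{equation}
We apply this with $c=c_\omega(\eta)$ and $g=g(\tilde\eta,\omega)$. Averaging
over the signs gives $\E g(\tilde\eta,\omega)=0$. The products $\varepsilon_A$
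are orthonormal, so \eqref{eq:moment} and $\phi^2\le w\phi$ give
\begin{equation}
\sum_\omega\mu(\omega)\E\{g(\tilde\eta,\omega)^2\}
\le\rho^2\sum_\omega\mu(\omega)\E\sum_A\phi(A,\omega)^2\le C\rho^2G.
\label{eq:noise}
\end{equation}

For the term $cg$, apply \eqref{eq:mecke} conditionally on the clusters that
are not all-plus. The added points $B-\omega$ carry plus signs. Averaging over
the signs of $\tilde\eta$ eliminates every set $A$ that is not contained in
$B-\omega$. Thus
\begin{multline}
\sum_\omega\mu(\omega)\E\{c_\omega(\eta)g(\tilde\eta,\omega)\}\\
=\rho\sum_B\nu(B)\sum_\omega B(\omega)\sum_{A\subseteq B-\omega}\phi(A,\omega)
\Pr\{U(\tilde\eta+B-\omega,\omega)\le1/\rho\}.
\label{eq:signal}
\end{multline}
All terms are nonnegative, and we keep those with $|B|=j$ and $\phi(B)>0$.

For such $B$, we claim that $\E U(\tilde\eta+B-\omega,\omega)\le C$. Split each
set in the definition of $U$ into a part $A_1\subseteq B-\omega$ and a part in
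$\tilde\eta$. The term $A_1=B-\omega$ is at most $1$. For any other $A_1$,
inequalities \eqref{eq:moment}, $\phi\le w$ and \eqref{eq:marg} bound the
expected contribution by $Cw(A_1,\omega)$. This is at most $C$, because
$(A_1,\omega)$ is a proper subtuple of $B$. The claim follows.

By Markov's inequality, the retained probabilities in \eqref{eq:signal} are
at least $\frac12$ when $\rho$ is small. Furthermore,
$\sum_{|B|=j}\nu(B)\phi(B)\ge e^{-\lambda}(1-\delta)G/j!$. So
\eqref{eq:signal} is at least $\rho G/C$. Combining this with
\eqref{eq:fenchel} and \eqref{eq:noise} gives $\Phi\ge(\rho/C-C\rho^2)G$. A
small constant $\rho$ and \eqref{eq:G} complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Fix $\eta$, and let $h(B)=f(\eta+B)-f(\eta)$. Condition on one codeword and on
the word that it would leak. The counts in its cluster $B$ are then
independent Poisson or Bernoulli variables. Each such variable $T$ satisfies
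$\Var\{u(T)\}\le\E\{T[u(T)-u(T-1)]^2\}$ for every function $u$. Moreover, $h$
vanishes on the empty cluster, so
$(\E h)^2\le(\lambda+\delta)\E h^2\le\frac12\E h^2$. By tensorization of the
variance,
\[
\E\{h(B)^2\}\le2\Var\{h(B)\}\le2\,\E\sum_\omega B(\omega)[h(B)-h(B-\omega)]^2 .
\]
Average this over the conditioning and over $\eta$, substitute it in
\eqref{eq:poincare}, and use \eqref{eq:mecke}. The result is
\begin{equation}
\Var\{f\}\le2\sum_\omega\mu(\omega)\E\{c_\omega\log^2c_\omega\}.
\label{eq:varf}
\end{equation}

Next, we have $c\log^2c\le(2+[\log c]_+)\Psi(c)$. For $c\le1$, the difference
of the two sides has derivative $-\log^2c$ and vanishes at $1$. For
$c=e^x\ge1$, it equals $\sum_{i\ge3}(i-2)x^i/i!$.

To bound $c_\omega$, note that $B(\omega)\nu(B)\le\nu(B-\omega)$ when $B$
contains $\omega$ and $|B|\ge2$. Indeed, given the codeword, the corresponding
ratio is at most $\lambda$ for a block and at most $\delta/(1-\delta)$ for a
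leaked word. Equation \eqref{eq:rec} also implies that
$\sum_B|B|\nu(B)\sP(\eta-B)=|\eta|\sP(\eta)$. Using both facts in
\eqref{eq:rec}, we obtain
\[
c_\omega(\eta)\le1+\frac{|\eta|}{\mu(\omega)}\le e^{Cn}(1+|\eta|).
\]
For any constant $b$, the event $|\eta|\le e^{bn}$ therefore contributes at
most $Cn\Phi$ to \eqref{eq:varf}. Since $c\log^2c\le1+c^2$, its complement
contributes at most $e^{(C-b)n}\E|\eta|^3$, with $C$ independent of $b$. This
is below $1$ for large $b$, which proves the variance bound.

Finally, the two laws with parameter $t$ arise from those with $t=1$ by
keeping each point independently with probability $t$. For any law obtained in
this way,
$t\frac{d}{dt}\E h=\E\sum_\omega\eta(\omega)[h(\eta)-h(\eta-\omega)]$. Hence,
with all quantities taken at parameter $t$,
\begin{align*}
t\frac{dD_t}{dt}
&=\E_{\sP}\sum_\omega\eta(\omega)[f(\eta)-f(\eta-\omega)]
-\E_{\sQ}\sum_\omega\eta(\omega)[\Lambda(\eta)-\Lambda(\eta-\omega)]\\
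&=\sum_\omega\mu(\omega)\E\{c_\omega\log c_\omega-(c_\omega-1)\}=\Phi_t .
\end{align*}
This completes the proof. \qed

\section{Discussion on the Phase Structure}
\label{sec:phase}

Theorem~\ref{thm:main} determines, at every rate, the exponent of the number
of blocks for which a random codebook stays hidden.

\begin{corollary}
\label{cor:threshold}
For every $R>0$, let
\begin{equation}
S^*(R)\dfn\min_{k+a\ge2}\frac{(k-1)R+E_{k,a}(R)}{k}.
\label{eq:Sstar}
\end{equation}
The least value of $\alpha_n+\beta_n$ tends to $1$ if $S<S^*(R)$, and to $0$
if $S>S^*(R)$. Moreover,
\begin{equation}
S^*(R)\le R-\tfrac12\min\{R,I(Y_1;Y_2)\}<R.
\label{eq:Sbound}
\end{equation}
\end{corollary}

\begin{proof}
By Jensen's inequality, $\psi_{2,0}(s)\ge sI(Y_1;Y_2)$, so
$E_{2,0}(R)\le[R-I(Y_1;Y_2)]_+$. Also $I(Y_1;Y_2)>0$, because
$\Pr\{Y_1=Y_2=y\}-P_Y(y)^2=\Var\{W(y|X)\}$ is positive for some $y$. This
proves \eqref{eq:Sbound}. The minimum is attained since its terms are at least
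$(1-1/k)R$. For $S<R$, the sign of $F(S,R)$ is that of $S-S^*(R)$, and
Theorem~\ref{thm:main} applies. For $S\ge R$, the detector may discard blocks.
\end{proof}

\emph{Critical rates.} We have $S^*(R)=0$ iff $R\le I(Z;Y)$. For a secret
codebook, the terms with $a=1$ can be dropped from \eqref{eq:Sstar}, and
$S^*(R)=R/2$ iff $R\le I(Y_1;Y_2)$. Above this rate the channel noise conceals
exponentially many repetitions of codewords.

\emph{A weak leak is worthless.} Suppose that $V(z|x)\le e^rP_Z(z)$ for all
$x,z$, where $r=\frac12\min\{R,I(Y_1;Y_2)\}$. Then
$\psi_{k,1}(s)\le sr+\psi_{k,0}(s)$. Hence $F_{k,1}\le F_{k,0}$ for $k\ge2$,
and $F_{1,1}\le S-(R-r)$. By \eqref{eq:Sbound}, $R-r$ is at least the
threshold of a secret codebook. Thus both $S^*$ and $[F]_+$ are exactly those
of a secret codebook, although every codeword may leak at a positive
information rate.

\emph{Every group size is needed.} Let $X$ be a uniformly random polynomial of
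degree at most $d$ over the field with $q$ elements. Let $Y=(T,X(T))$ with $T$
uniform, and take $R=(\log q)/(d+1)$. If $j$ outputs have $i$ distinct
abscissas, then $L_{j,0}=q^{j-\min\{i,d+1\}}$. So $L_{d+2,0}\ge q$ and
$E_{d+2,0}(R)=0$. For $j\le d+1$, summing over the coincidence patterns of the
abscissas gives $\E L_{j,0}\le j^j$. By taking $s=1$, the corresponding terms
of \eqref{eq:Sstar} are at least $R-j\log j$. For large $q$ and a secret
codebook, it follows that $S^*=\frac{d+1}{d+2}R$, attained only at $k=d+2$. If
instead $V=W$, then $\psi_{k,1}=\psi_{k+1,0}$, and the same bounds give
$S^*=\frac d{d+1}R$, attained only at $(k,a)=(d+1,1)$.

For binary-input symmetric channels, in contrast, pairs determine the
threshold of a secret codebook. By such a channel we mean one with $X$ uniform
on $\{\pm1\}$ and $W(y|x)=P_Y(y)[1+xv(y)]$, where $v(Y)$ has a symmetric
distribution.

\begin{proposition}
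\label{prop:bms}
For a secret codebook and a binary-input symmetric channel with uniform input,
$S^*(R)=\frac12[R+E_{2,0}(R)]$ for all $R>0$.
\end{proposition}

\begin{proof}
Write $\psi_k=\psi_{k,0}$, and denote the $k$th term of \eqref{eq:Sstar} by
\[
S_k=\frac1k\max_{0\le s\le1}\{(k-1)(1+s)R-\psi_k(s)\}.
\]
With $b=\E\{v(Y)^2\}$, we have
\[
e^{\psi_k(1)}=\sum_i\binom k{2i}b^{2i}\le(1+b^2)^{\binom k2},
\qquad\text{that is,}\qquad\psi_k(1)\le\binom k2\psi_2(1).
\]
The inequality holds because distinct sets of size $2i$ are covered by
distinct sets of $i$ pairs. Under $P_Y\times P_Y$, the variable $L_{2,0}-1$ is
symmetric, lies in $[-1,1]$, and has second moment $b^2$. The even part of
$(1+x)^2\log(1+x)$ is $\frac32x^2$ plus a power series with negative
coefficients. Hence
$\psi_2'(1)\le\frac32b^2/(1+b^2)\le\frac32\psi_2(1)$.

Let $s$ attain $S_2$. For $k\ge3$, put $u=1-k(1-s)/2$. If $u\le0$, then
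$S_k\ge(1-\frac1k)R\ge\frac12(1+s)R\ge S_2$. If $u>0$, convexity gives
\[
\frac2k\,\psi_k\Bigl(\frac u{k-1}\Bigr)\le u\,\psi_2(1)
\le\psi_2(1)-(1-s)\psi_2'(1)\le\psi_2(s).
\]
Since $(k-1+u)/k=(1+s)/2$, the choice $u/(k-1)$ in the maximum defining $S_k$
shows again that $S_k\ge S_2$.
\end{proof}

Larger groups still matter above the threshold. Consider a secret codebook
with $R<I(X;Y)$, and write $F_{k,0}=R-k(R-S)-E_{k,0}(R)$. For $S$ just below
$R$, the maximizer is the least $k\ge2$ with $E_{k,0}(R)=0$. This $k$ is at
least $3$ when $R>I(Y_1;Y_2)$. So for $I(Y_1;Y_2)<R<I(X;Y)$, even the binary
symmetric channel has a phase transition in $S$, at which pairs give way to
larger groups.

\section{Arbitrary Codebooks}
\label{sec:arbitrary}

A designer who keeps the codebook secret need not draw it i.i.d. We now give
conditions under which no other choice helps. For $k\ge2$, let
\[
J_k\dfn\min_{P'_X:\ P'_XW=P_Y}D\bigl(P'_{Y^k}\big\|P_Y^{\otimes k}\bigr),
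\]
where $P'_{Y^k}$ is the law of $Y^k$ when $X\sim P'_X$.

\begin{theorem}
\label{thm:all}
Let $S<R$, $k\ge2$ and $F_{k,0}(S,R)>0$. Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $(k-1)R<J_k$;
\item $(k-1)R<\psi'_{k,0}(1)$, and the law of $L_{k,0}$ given $X=x$ is the
same for all $x\in\calX$.
\end{enumerate}
Then for every $\gamma>0$ and all large $n$, there is a test based on the
blocks alone whose FA probability, and whose MD probability for every codebook
of size $M$, are at most $\exp\{-e^{n(F_{k,0}-\gamma)}\}$.
\end{theorem}

\begin{proof}
We may assume that $\gamma<F_{k,0}$. We first find a set
$\calE\subseteq(\calY^n)^k$ and a number $p_1$ with the following properties.
The probability that $k$ outputs of one uniformly chosen codeword lie in
$\calE$ is at least $p_1$. If $p_0$ is the probability of $\calE$ under
$\calH_0$, then
\begin{equation}
p_1\ge e^{-n[E_{k,0}(R)+\gamma/2]},\qquad M^{k-1}p_0/p_1\to0.
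\label{eq:set}
\end{equation}
Let $\gamma'>0$ be small.

In case (b), take $\calE=\{L_{k,0}^{\otimes n}\ge M^{k-1}e^{n\gamma'}\}$. Its
probability $p_1$ is the same for all codewords, and
$p_0\le p_1M^{1-k}e^{-n\gamma'}$. By Cram\'er's theorem, $p_1$ has exponent
$\sup_{s\ge0}\{s[(k-1)R+\gamma']-\psi_{k,0}(s)\}$. The supremum is attained in
$[0,1]$, so it is at most $E_{k,0}(R)+\gamma'$.

In case (a), $E_{k,0}(R)=0$. Let $\calE$ consist of the tuples whose joint type
$T$ has $D(T\|P_Y^{\otimes k})\ge(k-1)R+\gamma'$. Then $M^{k-1}p_0\to0$. By
compactness, there is $\epsilon>0$ such that a codeword of type $P'_X$ with
$\|P'_XW-P_Y\|_1\le2\epsilon$ produces a tuple in $\calE$ with probability
tending to one, uniformly over such codewords. If at least half of the
codewords are of this kind, \eqref{eq:set} holds with $p_1=\frac13$. To handle
the other codebooks, the test also accepts $\calH_1$ when more than $K/4$
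blocks have types at distance more than $\epsilon$ from $P_Y$. By Hoeffding's
inequality, this rule errs with probability at most $e^{-K/C}$, both under
$\calH_0$ and for those codebooks. This is negligible, as $F_{k,0}<S$.

Now let $\lambda=K/(2M)$ and $u=Me^{-\lambda}\lambda^kp_1/k!$, so that
$u\ge e^{n(F_{k,0}-\gamma/2)-o(n)}$. Accept $\calH_1$ if the blocks contain
$i=\lceil u/2\rceil$ disjoint $k$-tuples in $\calE$. By \eqref{eq:set},
$K^kp_0=o(u)$. Hence, under $\calH_0$, this event has probability at most
$(K^kp_0)^i/i!\le e^{-i}$.

Under $\calH_1$, consider only the first $\Poi(K/2)$ blocks. Their number
exceeds $K$ with probability at most $e^{-K/C}$. The codewords are then used
independent $\Poi(\lambda)$ numbers of times. The number of codewords that are
used exactly $k$ times, with outputs in $\calE$, is a sum of independent
indicators whose mean is at least $u$. By the Chernoff bound, it is below
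$u/2$ with probability at most $e^{-u/8}$.
\end{proof}

Suppose that the $k$ of Theorem~\ref{thm:all} attains the maximum in
\eqref{eq:F} for a secret codebook. Then Theorem~\ref{thm:main} shows that the
exponent of Theorem~\ref{thm:all} cannot be improved. In this case $F$ is the
exact exponent for the worst-case codebook, and it is attained by both error
probabilities at once. For the threshold, we obtain the following.

\begin{corollary}
\label{cor:all}
Suppose that the detector has no copy of the codebook.
\begin{enumerate}[label=(\roman*)]
\item If $R<J_2$, one sequence of tests reliably detects every codebook
whenever $S>R/2$. If $R>J_2$, some random codebook is undetectable for some
$S>R/2$.
\item For a binary-input symmetric channel with uniform input and
$R<\psi'_{2,0}(1)$, one sequence of tests reliably detects every codebook
whenever $S>S^*(R)$. Thus no distribution on codebooks has a larger threshold
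than the i.i.d.\ ensemble.
\end{enumerate}
\end{corollary}

\begin{proof}
The detection claims follow from Theorem~\ref{thm:all} with $k=2$, together
with Proposition~\ref{prop:bms} in (ii). If $R>J_2$, draw the codebook from
the input that attains $J_2$. Then $S^*(R)>R/2$ by
Corollary~\ref{cor:threshold}, unless $J_2=0$, in which case the two
hypotheses coincide.
\end{proof}

For example, the binary symmetric channel with crossover probability $0.1$ has
$J_2\approx0.222$, $I(X;Y)\approx0.368$ and $\psi'_{2,0}(1)\approx0.425$ nats.
For this channel, part (ii) covers every rate up to capacity.

\section{Conclusion}
\label{sec:conclusion}

We have determined the doubly exponential FA exponent of the soft-covering
test for a reused i.i.d.\ codebook that the detector knows through an
arbitrary discrete memoryless channel, provided that $S<R$ or $R<I(X;Y)$. The
exponent is the same for the average code and the typical code, and it yields
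the detection threshold $S^*(R)$ at all rates. For secret codebooks, under the
conditions of Section~\ref{sec:arbitrary}, no code is harder to detect than a
random one.

Three questions remain open. The first is the FA exponent when
$S\ge R\ge I(X;Y)$, where we know only that detection is reliable. The second
is whether both error probabilities can always attain the exponent $F$
simultaneously, which we proved only under the conditions of
Theorem~\ref{thm:all}. The third is the best secret codebook at higher rates.
There the i.i.d.\ ensemble is not always optimal: on a binary symmetric
channel, the codebook of all $2^n$ words is never detected.

\begin{thebibliography}{99}

\bibitem{Wyner75}
A.~D.~Wyner, ``The common information of two dependent random variables,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~21, no.~2, 1975.

\bibitem{HanVerdu93}
T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,''
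\emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, no.~3, 1993.

\bibitem{HouKramer}
J.~Hou and G.~Kramer, ``Effective secrecy: reliability, confusion and
stealth,'' arXiv:1311.1411.

\bibitem{Hayashi06}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel
resolvability and identification capacity and their application to the wiretap
channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~52, no.~4, 2006.

\bibitem{PTM17}
M.~Bastani Parizi, E.~Telatar and N.~Merhav, ``Exact random coding secrecy
exponents for the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~63, no.~1, 2017.

\bibitem{YuTan19}
L.~Yu and V.~Y.~F.~Tan, ``R\'enyi resolvability and its applications to the
wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, no.~3, 2019.

\bibitem{YagliCuff19}
S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, no.~10, 2019.

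\bibitem{HPW}
X.~He, S.~S.~Pradhan and A.~Winter, ``On the strong converse exponent and
error exponent of the classical soft covering,'' arXiv:2409.18307.

\bibitem{MerhavA}
N.~Merhav, ``Soft covering through the lens of hypothesis testing,''
arXiv:2605.19573.

\bibitem{MerhavB}
N.~Merhav, ``Soft covering via hypothesis testing: typical-code exponents and
mismatched detection,'' arXiv:2606.08124.

\bibitem{ChenCao}
L.~Chen and D.~Cao, ``Second-order detectability of local channel
perturbations with random codebooks,'' arXiv:2612.05113.

\bibitem{MerhavNoisy}
N.~Merhav, ``Universal decoding using a noisy codebook,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~64, no.~4, 2018.

\bibitem{Paninski08}
L.~Paninski, ``A coincidence-based test for uniformity given very sparsely
sampled discrete data,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~54, no.~10,
2008.

\bibitem{RBO22}
E.~Romanov, T.~Bendory and O.~Ordentlich, ``On the role of channel capacity in
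learning Gaussian mixture models,'' in \emph{Proc.\ COLT}, 2022,
arXiv:2202.07707.

\bibitem{KNazer}
Z.~K and B.~Nazer, ``Detecting correlated Gaussian databases,''
arXiv:2206.12011.

\bibitem{EH23}
D.~Elimelech and W.~Huleihel, ``Phase transitions in the detection of
correlated databases,'' arXiv:2302.03380.

\bibitem{WeeMao}
T.~L.~H.~Wee and C.~Mao, ``Cluster expansion of the log-likelihood ratio:
optimal detection of planted matchings,'' arXiv:2512.14567.

\bibitem{LNP15}
M.~Ledoux, I.~Nourdin and G.~Peccati, ``Stein's method, logarithmic Sobolev
and transport inequalities,'' \emph{Geom.\ Funct.\ Anal.}, vol.~25, 2015.

\bibitem{BarbourHall}
A.~D.~Barbour and P.~Hall, ``On the rate of Poisson convergence,''
\emph{Math.\ Proc.\ Cambridge Philos.\ Soc.}, vol.~95, 1984.

\bibitem{Hoeffding48}
W.~Hoeffding, ``A class of statistics with asymptotically normal
distribution,'' \emph{Ann.\ Math.\ Statist.}, vol.~19, no.~3, 1948.

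\bibitem{LastPenrose}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge
University Press, 2017.

\end{thebibliography}

\end{document}
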